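# Convergence and number of steps of the 2n-ray algorithm for the nonlinear complementarity problem with lower and upper bounds

Claude

*Autonomous unpublished manuscript*

The simplicial algorithm of van der Laan and Talman for the complementarity problem on a possibly unbounded box is known to converge under a sign condition on the components of the function. We prove convergence under a weaker condition and derive necessary and sufficient criteria from it. In particular, a continuous monotone problem is solvable for all constant shifts of the function if and only if the algorithm converges for all shifts, all starting points and all grids that divide each bounded edge into at least two parts. We also bound the expected number of pivot steps for uniform P-functions with a bounded and Lipschitz continuous Jacobian, when the grid is sufficiently fine and nearly cubic and the function is given a small random shift. Each restart then halves the error bound in $O(n^2\kappa^2)$ expected steps, where $\kappa$ is a condition number.

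*Key words:* Simplicial algorithm, nonlinear complementarity problem, monotone function, P-function, expected number of pivot steps.

## 1. Introduction

Let $C=\{x\in R^n\mid a\le x\le b\}$, where $-\infty\le a_i<b_i\le+\infty$, and let $f:C\to R^n$ be continuous. The nonlinear complementarity problem with lower and upper bounds, NLCP($f$), asks for a point $x\in C$ with

$$(z-x)^{\mathrm T}f(x)\ge0\quad\text{for all }z\in C. \tag{1.1}$$

Van der Laan and Talman [10] adapted their $2n$-ray algorithm [9] to this problem. Their convergence theorem [10, Theorem 4.6] requires, for each infinite bound, that $f_i(x)$ has the sign of $x_i$ once $x_i$ is far enough towards that bound, whatever the other variables are. The algorithm then terminates for every starting point and every grid size.

This hypothesis is related to the coercivity conditions of Eaves [5] and Moré [14]. For a fixed starting point, a boundary condition of Eaves' type gives termination on sufficiently fine grids. To allow all starting points and grid sizes on $R^n$, one usually imposes the condition of Merrill [13]; see [8] and [18] for convergence results on variable dimension algorithms. The variable dimension approach was later extended to unbounded polyhedra [4] and to integral solutions [11].

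Both the sign condition and Merrill's condition fail for very simple monotone problems, such as the optimality conditions of a convex program with one linear constraint. Monotonicity is not easy to use directly. The piecewise linear approximation of a monotone function need not be monotone, and on an unbounded set it need not be close to the function.

Our first result is a convergence theorem that contains both conditions. As in [5], a remote point is compared with a point in a bounded set. We compare a whole cell of the grid with a translate of that cell, so that the interpolation error never has to be estimated. This gives the following exact criteria.

- Let $f$ be monotone, or monotone up to a bounded term. Then NLCP($f+q$) is solvable for all $q\in R^n$ if and only if the algorithm converges for all $q$, all starting points and all grids with at least two intervals on each bounded edge.
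- Let $f$ be pseudomonotone. Then the solution set is nonempty and bounded if and only if the algorithm converges, stably under small shifts, on all grids finer than a threshold that does not depend on the starting point.
- Let $f$ be pseudomonotone and $C=R^n$. Then the algorithm converges stably for all grids and starting points if and only if there is no grid on which all values of $f$ lie in a closed half-space through the origin.

Our second result concerns the number of steps, for which [10] gives no upper bound other than finiteness. Some restriction on $f$ is needed in view of the exponential lower bounds of Hirsch, Papadimitriou and Vavasis [6]. Todd [20] showed that piecewise linear homotopy algorithms can take exponentially many steps even on linear equations. Saigal [16] proved a bound for one such algorithm that is polynomial in the dimension and the condition number, for linear equations with a symmetric positive definite matrix. Renegar [15] bounded the expected number of pivots per unit length of a smooth curve when the simplices are sufficiently small.

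We bound the expected number of steps of a complete run on a nonlinear complementarity problem, including all changes of dimension. The function is a uniform P-function with a bounded and Lipschitz continuous Jacobian, the grid is fine and nearly cubic, and a small random vector is added to $f$. The use of random perturbations comes from smoothed analysis; see Spielman and Teng [17], Li and Singer [12] for the related Lasso path, and Bach, Black, Huiberts and Kafer [1] for perturbed right-hand sides. We know of no earlier polynomial bound for a simplicial algorithm on this class of problems.

The paper is arranged as follows. Section 2 recalls the algorithm. Section 3 proves the convergence theorem, and Section 4 derives the exact criteria. Section 5 bounds the number of steps. Section 6 discusses sharpness and limitations.

## 2. The modified 2n-ray algorithm and its piecewise linear path

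Throughout, $\|\cdot\|$ is the maximum norm of a vector or the maximum absolute row sum of a matrix. The $i$-th unit vector is $e(i)$, and $Q(d)=\{x\mid0\le x\le d\}$.

Let $v\in C$ and $d>0$ be such that every finite $a_i$ or $b_i$ differs from $v_i$ by an integer multiple of $d_i$. Put $\xi_i(x)=(x_i-v_i)/d_i$ and $m_i=(b_i-a_i)/d_i\in\{1,2,\dots,\infty\}$. The *grid* of size $d$ through $v$ consists of the points of $C$ at which all $\xi_i$ are integers. Any of its points may be chosen as the starting point $v$. A *cell* is a set $w+Q(d)\subset C$ with $w$ a grid point.

The algorithm uses the $K'$-triangulation [19] centred at $v$. Its $t$-simplices of interest have vertices

$$w^1,\qquad w^{k+1}=w^k+s_{\pi_k}d_{\pi_k}e(\pi_k),\quad k=1,\dots,t. \tag{2.1}$$

Here $w^1$ is a grid point, $\pi_1,\dots,\pi_t$ are distinct indices, called *free*, and the signs $s_i=\pm1$ satisfy $s_i(w^1_i-v_i)\ge0$. Every other coordinate $x_h$ equals $v_h$, $a_h$ or $b_h$ on the simplex. The simplices with $t=n$ triangulate $C$, and each of them lies in a cell. We write $F$ for the corresponding piecewise linear approximation of $f$.

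Condition P of [10] can be written as follows, for $x\in C$, $\alpha\ge0$ and $p\in R^n$.

**Condition P.** For all $i$ and all real $z_i\in[a_i,b_i]$,

$$(z_i-x_i)p_i+\alpha\big(|z_i-v_i|-|x_i-v_i|\big)\ge0. \tag{2.2}$$

For $\alpha=0$ and $p=F(x)$, this says that $x$ solves NLCP($F$).

For each simplex $\sigma$ of the form (2.1) that it generates, the algorithm considers the following system in $x\in\sigma$ and $\alpha\ge0$, with $p=F(x)$ and with $h$ running over the indices that are not free:

$$\begin{aligned}
&p_i=-s_i\alpha&&\text{if }i\text{ is free},\\
&p_h\le\alpha\ \text{ if }x_h=v_h>a_h,&&p_h\ge-\alpha\ \text{ if }x_h=v_h<b_h,\\
&p_h\le-\alpha\ \text{ if }x_h=b_h>v_h,\quad&&p_h\ge\alpha\ \text{ if }x_h=a_h<v_h.
\end{aligned} \tag{2.3}$$

Every solution of (2.3) satisfies Condition P. We use the following facts from [10, Section 4].

One linear programming pivot step, or briefly one *step*, traverses the segment of solutions of (2.3) for one simplex. It ends where a barycentric coordinate of $x$ vanishes, an inequality in (2.3) becomes binding, or $\alpha=0$. In the first step $\sigma=\{v\}$ and $\alpha$ decreases from $+\infty$. Consecutive segments share an end point, no simplex is generated twice, and the algorithm stops as soon as $\alpha=0$. As usual, degeneracy is assumed to be absent or to be resolved lexicographically.

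We say that the algorithm *converges* if it stops after finitely many steps. By the facts above, this happens whenever its path is bounded. It *converges stably*, for a given grid and starting point, if it converges for $f+q$ for all $q$ in some neighbourhood of $0$.

Finally, let $(x,\alpha,p)$ and $(x',\alpha',p')$ both satisfy Condition P. Taking $z_i=x_i'$ for the first triple and $z_i=x_i$ for the second, and adding, we get

$$\operatorname{sign}(x_i-x_i')\,(p_i-p_i')\le|\alpha-\alpha'|\quad\text{whenever }x_i\ne x_i'. \tag{2.4}$$

## 3. The convergence condition

A *direction* of $C$ is a vector $r$ with $\|r\|=1$ such that $r_i\ge0$ if $a_i$ is finite and $r_i\le0$ if $b_i$ is finite. The directions form a compact set. For a direction $r$ and $\varepsilon>0$, let

$$N(r,\varepsilon)=\big\{y\in C\ \big|\ \|y\|>1/\varepsilon,\ \big\|\,y/\|y\|-r\,\big\|<\varepsilon\big\}.$$

**Definition 3.1.** Let $r$ be a direction and $W$ a nonnegative diagonal matrix. Then $Z(r,W)$ is the set of $z\in C$ for which there is an $\varepsilon>0$ with

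$$(y-z)^{\mathrm T}Wf(y)\ge0\quad\text{for all }y\in N(r,\varepsilon). \tag{3.1}$$

The set $Z^+(r,W)$ is defined in the same way with strict inequality.

Both sets are convex, because the left side of (3.1) is affine in $z$. For a vector $\bar d>0$ we introduce the following condition.

**Condition Z.** For every direction $r$ there is a nonnegative diagonal matrix $W$ with $Wr\ne0$ such that $Z(r,W)$ contains a translate of $Q(\bar d)$.

Both the matrix and the translate may depend on $r$.

**Theorem 3.2.** *Let $f$ be continuous and let Condition Z hold for $\bar d$. Then the algorithm converges for every grid of size $d\le\bar d$ and every starting point, and NLCP($f$) has a solution. If Condition Z holds with $Z^+$ in place of $Z$, the convergence is stable.*

**Proof.** Fix $v$. Let $B$ be the set of all $x$ such that $(x,\alpha,F(x))$ satisfies Condition P for some $\alpha>0$ and some grid through $v$ of size at most $\bar d$. We show that $B$ is bounded.

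Suppose not. Take $x^k\in B$ with $\|x^k\|\to\infty$, and let $\alpha_k$, $d^k$ and $F^k$ be the corresponding data. We may assume that $x^k/\|x^k\|$ tends to a direction $r$. Choose $W$ and $z$ with $Wr\neq0$ and $z+Q(\bar d)\subset Z(r,W)$. One $\varepsilon$ serves in (3.1) for the finitely many vertices of $z+Q(\bar d)$, and hence for all its points.

Let $w^k+Q(d^k)$ be a cell containing an $n$-simplex that contains $x^k$. For large $k$ this cell lies in $N(r,\varepsilon)$. For any $y$ in the cell, the point $u=z+y-w^k$ lies in $z+Q(\bar d)$, and $y-u=w^k-z$ does not depend on $y$. So $(w^k-z)^{\mathrm T}Wf(y)\ge0$ on the whole cell. Since $F^k(x^k)$ is a convex combination of values of $f$ on the cell,

$$(w^k-z)^{\mathrm T}WF^k(x^k)\ge0. \tag{3.2}$$

Now put $z^k=z+x^k-w^k$. This point lies in $z+Q(\bar d)\subset C$, and $x^k-z^k=w^k-z$. Apply (2.2) with $z^k_i$, multiply by $W_{ii}$ and sum over $i$. This gives

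$$(w^k-z)^{\mathrm T}WF^k(x^k)\le\alpha_k\big(\|W(z^k-v)\|_1-\|W(x^k-v)\|_1\big). \tag{3.3}$$

The $z^k$ are bounded, whereas $\|Wx^k\|_1\to\infty$ because $Wr\ne0$. The right side of (3.3) is therefore negative for large $k$, contradicting (3.2). So $B$ is bounded. The path lies in the closure of $B$, and the algorithm converges.

For existence, choose $v$ with $v_i$ equal to a finite bound whenever there is one. Then there are arbitrarily fine grids through $v$. The end points of the corresponding paths lie in the closure of $B$. Since $f$ is uniformly continuous on bounded subsets of $C$, any cluster point of these end points, as the grid size tends to zero, solves NLCP($f$).

Finally, suppose that the condition holds with $Z^+$, and fix the grid and $v$. Then (3.2) is strict, so the contradiction also arises when $\alpha_k=0$ is allowed. Hence there is a $\rho>0$ such that no triple $(x,\alpha,F(x))$ with $\|x-v\|=\rho$ and $\alpha\ge0$ satisfies Condition P.

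Suppose that the algorithm diverges for shifts $q^k\to0$. The path for $q^k$ is connected and unbounded, so it contains a point $x^k$ with $\|x^k-v\|=\rho$. Let $\alpha_k$ be its parameter. Taking $z_i=v_i$ in (2.2), for an $i$ with $x_i^k\neq v_i$, gives $\alpha_k\le\|F(x^k)+q^k\|$. So the pairs $(x^k,\alpha_k)$ have a cluster point, and passing to the limit in (2.2) contradicts the choice of $\rho$. ∎

The next corollary recovers the earlier conditions.

**Corollary 3.3.** *For continuous $f$, the algorithm converges for every grid and every starting point in each of the following cases.*

(a) *There are $\rho>0$ and $0<\theta<1$ such that $x_if_i(x)\ge0$ whenever $\|x\|\ge\rho$ and $|x_i|\ge\theta\|x\|$.*

(b) *$C=R^n$, and there is a point $z^0$ such that for each $\delta>0$ we have $(x-z^0)^{\mathrm T}f(y)>0$ whenever $\|x\|$ is large enough and $\|y-x\|\le\delta$.*

**Proof.** In case (a), given $r$, choose $i$ with $|r_i|=1$ and put $W=e(i)e(i)^{\mathrm T}$. Let $z\in C$. For small $\varepsilon$ and $y\in N(r,\varepsilon)$ we have $|y_i|\ge\theta\|y\|$, and $y_i-z_i$ has the sign of $y_i$. So $Z(r,W)=C$, which contains a cell of every grid. In case (b), taking $x=y-z+z^0$ shows that $Z(r,I)=R^n$. ∎

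Case (b) is Merrill's condition. The hypothesis of [10, Theorem 4.6] implies (a) with $\theta=1/2$ and $\rho$ large. In (a) the sign of $f_i$ is prescribed only where $x_i$ is nearly the largest component.

To see that Condition Z goes further, consider $f(x)=(x_1^3+x_2,\,1-x_1)$ on $R^2$. It expresses the optimality conditions for minimizing $x_1^4/4$ subject to $x_1=1$. The sign condition fails because $f_2$ does not depend on $x_2$. For $y=(0,t)$ we have $(y-z)^{\mathrm T}f(y)=t(1-z_1)-z_2$, so Merrill's condition fails as well. But $f$ is monotone and onto, and Theorem 4.1 below applies.

## 4. Monotone and pseudomonotone functions

We begin with an obstruction that does not depend on the algorithm. Let $r$ be a direction. Taking $z=x+r$ in (1.1) shows that, for any function $g$,

$$r^{\mathrm T}g(x)\ge0\quad\text{at every solution }x\text{ of NLCP}(g). \tag{4.1}$$

Call a grid *strictly feasible* if for each direction $r$ it contains a point $w$ with $r^{\mathrm T}f(w)>0$. If this fails for some $r$, then by (4.1) the problem NLCP($F-\varepsilon r$) has no solution for any $\varepsilon>0$. This holds for every triangulation with vertices in the grid. Strict feasibility is therefore necessary for stable convergence of any method that solves the piecewise linear problem.

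We first consider functions for which there are a positive diagonal matrix $W$ and a number $c\ge0$ with

$$(y-z)^{\mathrm T}W\big(f(y)-f(z)\big)\ge-c\|y-z\|\quad\text{for all }y,z\in C. \tag{4.2}$$

Monotone functions are the case $W=I$, $c=0$. The sum of a monotone function and a bounded function also satisfies (4.2).

**Theorem 4.1.** *Let $f$ be continuous and satisfy (4.2). Then the following are equivalent.*

(i) *NLCP($f+q$) has a solution for every $q$.*

(ii) *For every $q$, the algorithm applied to $f+q$ converges for at least one grid and starting point.*

(iii) *$\sup_{z\in C}r^{\mathrm T}f(z)=\infty$ for every direction $r$.*

(iv) *For every $q$, the algorithm applied to $f+q$ converges for every grid with all $m_i\ge2$ and every starting point.*

**Proof.** Clearly (iv) implies (ii). Under (i) or (ii), take $q=-tr$ and apply (4.1) to $f+q$ or to $F+q$. Values of $F$ are convex combinations of values of $f$, so in both cases some $z\in C$ has $r^{\mathrm T}f(z)\ge t\,r^{\mathrm T}r$. As $t$ is arbitrary, (iii) follows.

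It remains to derive (i) and (iv) from (iii). Neither (iii) nor (4.2) is affected by a shift, so we may take $q=0$. By Theorem 3.2 it suffices to verify Condition Z for every $\bar d>0$ with $2\bar d\le b-a$.

For such $\bar d$, the set $C$ contains a box $z^0+Q(2\bar d)$. Let $r$ be a direction, and let $c'$ be the maximum of $|r^{\mathrm T}Wf(u)|$ on this box. Since $Wr$ is a positive multiple of a direction, (iii) gives a point $z^1\in C$ with $r^{\mathrm T}Wf(z^1)>c'+2c$. Let $u$ be in the box and put $z=(u+z^1)/2$. Applying (4.2) twice, we get

$$2(y-z)^{\mathrm T}Wf(y)\ge(y-u)^{\mathrm T}Wf(u)+(y-z^1)^{\mathrm T}Wf(z^1)-c\|y-u\|-c\|y-z^1\|.$$

As $\|y\|\to\infty$ and $y/\|y\|\to r$, the right side divided by $\|y\|$ tends to

$$r^{\mathrm T}Wf(u)+r^{\mathrm T}Wf(z^1)-2c>0.$$

Hence $Z(r,W)$ contains $(z^0+z^1)/2+Q(\bar d)$. ∎

The restriction $m_i\ge2$ is needed. On $C=R_+\times[0,1]$ the function

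$$f(x)=\big(2x_1x_2(1-x_2),\ x_1^2(2x_2-1)\big)$$

is monotone, since the symmetric part of its Jacobian is diagonal and nonnegative. It satisfies (iii), the only direction being $e(1)$. But if $m_2=1$ then $F_1\equiv0$, and NLCP($F-e(1)$) has no solution.

We now turn to a single problem instead of all its shifts. Recall that $f$ is *pseudomonotone* if $(y-z)^{\mathrm T}f(z)\ge0$ implies $(y-z)^{\mathrm T}f(y)\ge0$ for $y,z\in C$. By contraposition, the same implication then holds with both inequalities strict.

**Theorem 4.2.** *Let $f$ be continuous and pseudomonotone.*

(a) *The following are equivalent:*

(i) *the solution set of NLCP($f$) is nonempty and bounded;*

(ii) *some grid is strictly feasible;*

(iii) *there is a $\delta>0$ such that the algorithm converges stably for every grid with $\|d\|\le\delta$ and every starting point.*

(b) *If $C=R^n$, the algorithm converges stably for every grid and every starting point if and only if every grid is strictly feasible.*

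**Proof.** Put $S(r)=\{z\in C\mid r^{\mathrm T}f(z)>0\}$. If $z\in S(r)$, then $(y-z)^{\mathrm T}f(z)>0$ on some $N(r,\varepsilon)$, and so $(y-z)^{\mathrm T}f(y)>0$ there. Since $Z^+(r,I)$ is convex,

$$\operatorname{conv}S(r)\subset Z^+(r,I). \tag{4.3}$$

(a) We compare the three statements with

$$S(r)\ne\emptyset\quad\text{for every direction }r. \tag{4.4}$$

The equivalence of (i) and (4.4) is due to Crouzeix [3]; we include the short argument.

We have seen that (iii) implies (ii), and (ii) obviously implies (4.4). Assume (4.4). Each $S(r)$ is open in $C$, so it contains a closed cube. The same cube lies in $S(r')$ for all directions $r'$ near $r$. By compactness, there is a $\delta>0$ such that every $S(r)$ contains a cube of side $\delta$. Now (4.3) and Theorem 3.2 give (iii) and the existence of a solution.

If the solution set were unbounded, there would be solutions $x^k$ with $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to r$. Pseudomonotonicity gives $(z-x^k)^{\mathrm T}f(z)\ge0$ for all $z\in C$, whence $S(r)=\emptyset$. So (4.4) implies (i).

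Conversely, let $\bar x$ be a solution and suppose $S(r)=\emptyset$. For $t\ge0$ the point $x=\bar x+tr$ satisfies $(z-x)^{\mathrm T}f(z)\ge0$ for all $z\in C$. Replace $z$ by $x+\lambda(z-x)$, divide by $\lambda$ and let $\lambda\downarrow0$. This shows that $x$ is a solution, so the solution set is unbounded. Hence (i) implies (4.4).

(b) Necessity was shown at the beginning of this section. Suppose that every grid is strictly feasible. By (4.3) and Theorem 3.2, it suffices to show that each nonempty open convex set $K=\operatorname{conv}S(r)$ contains arbitrarily large Euclidean balls.

Suppose that $K$ contains no ball of radius larger than $\rho$, and fix $z^0\in K$. Let $K_k$ be the closure of $\{z\in K\mid\|z-z^0\|<k\}$. By John's theorem [7], a convex body contains an ellipsoid whose dilation by the factor $n$ about its centre contains the body. For $K_k$, the shortest semi-axis of this ellipsoid is at most $\rho$. So there is a Euclidean unit vector $u^k$ with $|(u^k)^{\mathrm T}(z-z^0)|\le2n\rho$ on $K_k$. A cluster point $u$ of the $u^k$ satisfies

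$$|u^{\mathrm T}(z-z^0)|\le2n\rho\quad\text{for all }z\in K.$$

Put $\lambda=2n\rho+1$ and $v=z^0+\lambda u$. Let $d_i=2\lambda/|u_i|$ if $u_i\ne0$, and $d_i=1$ otherwise. At every point $w$ of the grid of size $d$ through $v$, the number $u^{\mathrm T}(w-z^0)$ is an odd multiple of $\lambda$. So this grid misses $S(r)$, a contradiction. ∎

The following example shows that the threshold in (a) cannot be dropped and that (b) does not extend to the orthant. On $R^2_+$ the function

$$f(x)=\big(1+5x_2-25x_2^2,\ x_1(50x_2-5)-3\big)$$

is monotone. Every grid is strictly feasible: for $r=e(1)$ use the origin, and for $r_2>0$ use a grid point with $x_2>1/10$ and $x_1$ large. On the integer grid, however, $F_1(x)\ge0$ forces $x_2\le1/20$. If such an $x$ lies in the cell $[u,u+1]\times[0,1]$, then

$$F_2(x)\le45(u+1)x_2-5u(1-x_2)-3<0.$$

So NLCP($F$) has no solution.

## 5. The number of linear programming steps

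In this section we make the following assumption.

**Assumption 5.1.** The function $f$ is continuously differentiable on $C$, and there are constants $\mu>0$, $L$ and $H$ such that, for all $x\ne y$ in $C$:

A1. There is an $i$ with $x_i\ne y_i$ and $\operatorname{sign}(x_i-y_i)\,(f_i(x)-f_i(y))\ge\mu\|x-y\|$.

A2. $\|Df(x)\|\le L$.

A3. Every entry of $Df(x)-Df(y)$ is at most $H\|x-y\|$ in absolute value.

Property A1 holds for every uniform P-function, that is, whenever $\max_i(x_i-y_i)(f_i(x)-f_i(y))\ge\mu\|x-y\|^2$. Such a function need not be monotone. We put $\kappa=L/\mu\ge1$.

The *residual* $\operatorname{res}(x)$ is the least $\|u\|$ for which $x$ solves NLCP($f+u$). It is the largest of the numbers $0$, $f_i(x)$ for $x_i>a_i$, and $-f_i(x)$ for $x_i<b_i$.

We fix a grid, a starting point $v$, and numbers $\delta$ and $\gamma$ with

$$\delta/2\le d_i\le\delta\ \text{ for all }i,\qquad nH\delta\le\mu/5,\qquad0<\gamma\le\mu\delta/20. \tag{5.1}$$

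A grid with $\delta/2\le d_i\le\delta$ exists whenever $\delta\le\min_i(b_i-a_i)$. The algorithm is applied to $f+q$, with $q$ uniformly distributed on $[-\gamma,\gamma]^n$. We call $(x,\alpha,q)$ *admissible* if $\|q\|\le\gamma$ and $(x,\alpha,F(x)+q)$ satisfies Condition P.

**Lemma 5.2.** *Let $x^0\in C$ and $M=Df(x^0)$.*

(a) *$\|F(x)-f(x)\|\le\mu\delta/5$ on $C$.*

(b) *Any two admissible triples satisfy $\|x-x'\|\le\frac5{4\mu}\big(\|q-q'\|+|\alpha-\alpha'|\big)$.*

(c) *If $x,x'\in C$ lie within $\delta/4$ of $x^0$, then $\|F(x)-F(x')-M(x-x')\|\le\frac\mu4\|x-x'\|$.*

(d) *For each $y\ne0$ there is a $k$ with $y_k\ne0$ and $\operatorname{sign}(y_k)(My)_k\ge\mu\|y\|$.*

**Proof.** Let $G$ be the Jacobian of $F$ on an $n$-simplex containing $x$. By (2.1), column $j$ of $G$ is the mean of column $j$ of $Df$ along an edge of the simplex. So A3 gives

$$\|G-Df(x^0)\|\le nH\big(\delta+\|x-x^0\|\big). \tag{5.2}$$

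Integrating along the segment from $x'$ to $x$ yields (c).

With $x^0=x$, inequality (5.2) shows in the same way that $F-f$ has Lipschitz constant $\mu/5$. Since $F-f$ vanishes on the grid, (a) follows. It also follows that $F$ satisfies A1 with $4\mu/5$ in place of $\mu$. Together with (2.4), this gives (b).

For $x^0$ in the interior of $C$, apply A1 to $x^0+ty$ and $x^0$ and let $t\downarrow0$. This gives (d), which extends to the boundary by continuity of $Df$. ∎

Next we classify the points at which a step can end. A *type* is a triple $(i,s,\ell)$, where $i$ is an index, $s=\pm1$, and $\ell$ is $\xi_i$ or one of the functions $\xi_i\pm\xi_j$ with $j\ne i$. There are fewer than $4n$ types for each $i$. An admissible triple $(x,\alpha,q)$ *has type* $(i,s,\ell)$ if

$$F_i(x)+q_i=-s\alpha\quad\text{and}\quad\ell(x)\text{ is an integer}.$$

**Lemma 5.3.** *For almost every $q$ no degeneracy occurs and the algorithm converges. Its steps then end at distinct values of $\alpha$ in $[0,\operatorname{res}(v)+\gamma]$, and every step but the last ends at a triple that has a type.*

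**Proof.** For a fixed simplex $\sigma$, regard $p$ in (2.3) as an independent variable. The triples $(x,\alpha,p)$ with $x\in\sigma$ and $\alpha\ge0$ that satisfy (2.3) form a polyhedron of dimension $n+1$. The solutions for $f+q$ are the fibre over $q$ of the affine map $(x,\alpha,p)\mapsto p-F(x)$. Discard every $q$ that lies in the image of a face, proper or not, whose image has dimension less than $n$. There are countably many simplices, so this removes a null set.

For the remaining $q$, each nonempty fibre is one-dimensional. Exactly one constraint is binding at each of its end points, and none is binding elsewhere. This is the nondegeneracy required in [10].

Let $\alpha_0$ be the least $\alpha\ge0$ for which $(v,\alpha,q)$ is admissible. The first step ends at $\alpha_0$, and $\alpha_0\le\operatorname{res}(v)+\gamma$. By Lemma 5.2(b), $x$ is determined by $\alpha$ when $q$ is fixed. Hence $\alpha$ is strictly monotone during each step.

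In the interior of a step, $x$ lies in the relative interior of the current simplex and so determines that simplex. Since no simplex is generated twice, different steps cover disjoint open intervals of $\alpha$. Consecutive intervals share an end point, and the first is $(\alpha_0,\infty)$. So $\alpha$ decreases throughout. Lemma 5.2(b) now gives

$$\|x-v\|\le5\alpha_0/(4\mu) \tag{5.3}$$

along the path, and the algorithm converges.

Suppose that a step ends at some $\alpha>0$. If an inequality of (2.3) with index $h$ is binding, then $F_h(x)+q_h=\pm\alpha$ and $\xi_h(x)$ is an integer. Otherwise a barycentric coordinate vanishes. With $u_k=s_{\pi_k}\big(\xi_{\pi_k}(x)-\xi_{\pi_k}(w^1)\big)$, the barycentric coordinates in (2.1) are

$$1-u_1,\quad u_1-u_2,\quad\dots,\quad u_{t-1}-u_t,\quad u_t.$$

So $\xi_i(x)$ or $\xi_i(x)\pm\xi_j(x)$ is an integer for some free $i$, and $F_i(x)+q_i=-s_i\alpha$. In both cases the triple has a type. ∎

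The next lemma contains the main estimate. Its idea is that moving $q$ along column $i$ of the Jacobian changes $x_i$ and leaves the other coordinates almost unchanged.

**Lemma 5.4.** *Let $J\subset[0,\infty)$ be a closed interval of length $\gamma$. The expected number of $\alpha\in J$ for which some admissible triple $(x,\alpha,q)$ has a type is at most $12n^2\kappa$.*

**Proof.** Let $A$ be the set of all admissible triples with $\alpha\in J$, where $q$ ranges over the whole cube. We may assume that $A$ is nonempty. Take the point $x^0$ of one of its triples and put $M=Df(x^0)$.

By Lemma 5.2(b) and (5.1), the points of any two triples in $A$ are at most $15\gamma/(4\mu)\le3\delta/16$ apart. So Lemma 5.2(c) applies to them. Moreover each function $\ell$ varies by at most $3/4$ on $A$, and therefore takes at most one integer value there.

Fix a type $(i,s,\ell)$ and put $w=Me(i)$. By Lemma 5.2(d), $w\ne0$. Let $(x,\alpha,q)$ and $(x',\alpha',q')$ be triples in $A$ of this type with $q'=q+tw$. We claim that

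$$|t|\le6|\alpha-\alpha'|/\mu. \tag{5.4}$$

Put $y=x-x'-te(i)$, so that $y_k=x_k-x_k'$ for $k\ne i$. Since $\ell(x)=\ell(x')$, either $x_i=x_i'$ or $|x_i-x_i'|=(d_i/d_j)|y_j|$ for some $j\ne i$. Hence

$$\|x-x'\|\le2\|y\|,\qquad|t|\le|x_i-x_i'|+|y_i|\le3\|y\|. \tag{5.5}$$

If $y=0$ the claim follows. Otherwise put $p=F(x)+q$ and $p'=F(x')+q'$. By Lemma 5.2(c) and (5.5),

$$\|p-p'-My\|=\|F(x)-F(x')-M(x-x')\|\le\tfrac\mu2\|y\|.$$

With $k$ as in Lemma 5.2(d), we obtain

$$\operatorname{sign}(y_k)(p_k-p_k')\ge\tfrac\mu2\|y\|.$$

The left side is at most $|\alpha-\alpha'|$. For $k\ne i$ this is (2.4), and for $k=i$ it holds because $p_i-p_i'=-s(\alpha-\alpha')$. So $\|y\|\le2|\alpha-\alpha'|/\mu$, and (5.5) gives (5.4).

We now count as in Banach's indicatrix argument [2]. Divide $J$ into $m$ equal closed subintervals. For one of them, let $E$ be the set of $q$ for which a triple of the given type exists with $\alpha$ in that subinterval. The set $E$ is a finite union of polyhedra. By (5.4), it meets each line parallel to $w$ in a set of length at most $6\gamma\|w\|_2/(\mu m)$. The orthogonal projection of $[-\gamma,\gamma]^n$ along $w$ has $(n-1)$-dimensional volume $(2\gamma)^{n-1}\|w\|_1/\|w\|_2$. By Fubini's theorem,

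$$\Pr(q\in E)\le\frac{3\|w\|_1}{\mu m}.$$

Let $N_m(q)$ be the number of subintervals in which the type occurs. Then $N_m$ has expectation at most $3\|w\|_1/\mu$. The number of $\alpha\in J$ at which the type occurs is at most $\liminf_mN_m(q)$, so by Fatou's lemma its expectation obeys the same bound. Summing over all types gives at most

$$4n\cdot\frac3\mu\sum_i\|Me(i)\|_1\le\frac{12n}\mu\cdot nL=12n^2\kappa.\qquad∎$$

**Theorem 5.5.** *Let Assumption 5.1 and (5.1) hold, let $v$ be any grid point, and let $q$ be uniform on $[-\gamma,\gamma]^n$. With probability one, the algorithm applied to $f+q$ terminates at a point $x^*$ with $\operatorname{res}(x^*)\le\mu\delta/4$. The expected number of steps is at most*

$$1+12n^2\kappa\Big(2+\frac{\operatorname{res}(v)}\gamma\Big).$$

**Proof.** The interval $[0,\operatorname{res}(v)+\gamma]$ is covered by at most $2+\operatorname{res}(v)/\gamma$ intervals of length $\gamma$. Termination and the bound on the number of steps follow from Lemmas 5.3 and 5.4. The end point solves NLCP($F+q$), so Lemma 5.2(a) gives $\operatorname{res}(x^*)\le\gamma+\mu\delta/5\le\mu\delta/4$. ∎

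We now add restarts. Cycle $0$ is the run of Theorem 5.5 with $\gamma=\mu\delta/20$. In cycle $j\ge1$ the previous grid is halved, and we put $\delta_j=2^{-j}\delta$ and $\gamma_j=\mu\delta_j/20$. A new independent shift is drawn from $[-\gamma_j,\gamma_j]^n$. The starting point $v^j$ is obtained by rounding each coordinate of the previous end point $x^{j-1}$ to the nearest grid value.

**Corollary 5.6.** *Under the hypotheses of Theorem 5.5, NLCP($f$) has a unique solution $\bar x$, and with probability one $\|x^j-\bar x\|\le2^{-j}\delta/4$ for all $j$. Every cycle $j\ge1$ takes at most $1+264n^2\kappa^2$ steps in expectation.*

*Suppose moreover that $\bar x$ lies in the relative interior of a $k$-dimensional face of $C$, and that $f_h(\bar x)\ne0$ whenever $\bar x_h$ is at a bound. Then all sufficiently late cycles take at most $1+264k^2\kappa^2$ steps in expectation.*

**Proof.** From A1 and (2.4) with $\alpha=\alpha'=0$ we get

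$$\mu\|x-x'\|\le\operatorname{res}(x)+\operatorname{res}(x')\quad\text{for all }x,x'\in C.$$

Since $\operatorname{res}(x^j)\le\mu\delta_j/4$, the $x^j$ form a Cauchy sequence, and its limit $\bar x$ is a solution. The same inequality gives uniqueness and the error bound.

Rounding moves $x^{j-1}$ by at most $\delta_j/2$ and does not move coordinates that are at a bound. Therefore

$$\operatorname{res}(v^j)\le\mu\delta_{j-1}/4+L\delta_j/2\le L\delta_j=20\kappa\gamma_j.$$

Conditionally on the earlier cycles, Theorem 5.5 bounds the expected number of steps by $1+12n^2\kappa(2+20\kappa)\le1+264n^2\kappa^2$.

For the last statement, consider the path of cycle $j$ from the end of its first step onwards. There $\alpha\le L\delta_j+\gamma_j$, and by (5.3) its points tend uniformly to $\bar x$ as $j\to\infty$. Let $\bar x_h$ be at a bound. For large $j$, the number $F_h(x)+q_h$ has the sign of $f_h(\bar x)$ and exceeds $\alpha$ in absolute value. By Condition P, $x_h=\bar x_h$ on the whole path, including $v^j$. The index $h$ is never free, and no step ends at one of its inequalities.

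The cycle therefore makes the same steps as the algorithm for the $k$-dimensional problem on the face. That problem satisfies Assumption 5.1 with the same constants, and its residual at $v^j$ is at most $\operatorname{res}(v^j)$. So the bound holds with $k$ in place of $n$. For $k=0$ there is just one step. ∎

Van der Laan and Talman observed that a restart on a $k$-dimensional face lowers the *minimum* number of steps to $k+1$. Corollary 5.6 gives an *upper* bound in terms of $k$.

Smooth monotone problems can be treated by the usual Tikhonov regularization, even when their solution set is unbounded.

**Corollary 5.7.** *Let $f$ be monotone and continuously differentiable, and let A2 and A3 hold. For $\varepsilon,\rho>0$ put*

$$\theta=\frac{\varepsilon}{4\rho},\qquad\mu=\frac\theta{\sqrt n},\qquad\delta=\min\Big\{\rho,\ \frac\mu{5nH},\ \min_i(b_i-a_i)\Big\},\qquad\gamma=\frac{\mu\delta}{20}.$$

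*Take a grid as in (5.1), a grid point $v$ within Euclidean distance $\rho$ of a solution, and $q$ uniform on $[-\gamma,\gamma]^n$. Then the algorithm applied to $f(x)+\theta(x-v)+q$ terminates with probability one at a point whose residual for $f$ is at most $\varepsilon$. The expected number of steps is bounded by a polynomial in $n$, $L$, $H$, $\rho$, $\operatorname{res}(v)$, $1/\varepsilon$ and $\max_i1/(b_i-a_i)$.*

**Proof.** The function $g(x)=f(x)+\theta(x-v)$ satisfies

$$(x-y)^{\mathrm T}(g(x)-g(y))\ge\theta\|x-y\|_2^2\ge\mu\|x-y\|_1\|x-y\|.$$

So $g$ satisfies Assumption 5.1 with constants $\mu$, $L+\theta$ and $H$. Since $g(v)=f(v)$, Theorem 5.5 gives the bound on the number of steps.

The end point $x^*$ solves NLCP($g+u$) for some $u$ with $\|u\|\le\mu\delta/4\le\varepsilon/(16\sqrt n)$. Let $\bar x$ be the given solution. Monotonicity gives $(\bar x-x^*)^{\mathrm T}f(x^*)\le0$, and therefore

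$$(\bar x-x^*)^{\mathrm T}\big(\theta(x^*-v)+u\big)\ge0.$$

It follows that $\theta\|x^*-\bar x\|_2\le\theta\rho+\sqrt n\|u\|$. The residual of $x^*$ for $f$ is thus at most

$$\|u\|+\theta\|x^*-v\|\le(1+\sqrt n)\|u\|+2\theta\rho\le\varepsilon.\qquad∎$$

## 6. Concluding remarks

For bounded $\kappa$ and $\gamma=\mu\delta/20$, the term of order $n^2\operatorname{res}(v)/\gamma$ in Theorem 5.5 cannot be improved. Let $n$ be even, $C=R^n$, $v=0$ and $d_i=\delta$. Take $f_i(x)=\lambda_ix_i-c$ with $c>\gamma$, where half of the $\lambda_i$ equal $1$ and the others equal $2$. Then $\mu=1$, $\kappa=2$ and $\operatorname{res}(v)=c$.

For $0<\alpha<c-\gamma$ all indices are free, and the path is $x_i=(c-q_i-\alpha)/\lambda_i$. For each of the $n^2/4$ pairs with $\lambda_i\ne\lambda_j$, the function $\xi_i-\xi_j$ passes through at least $(c-\gamma)/(2\delta)-1$ integers. Each passage ends a step, and with probability one these passages occur at different values of $\alpha$. We do not know whether the dependence on $\kappa$ can be reduced.

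The two parts of the paper have different scope. Sections 3 and 4 need no smoothness and no randomization and allow coarse grids, but they give no bound on the number of steps. Section 5 needs smoothness, a random shift and a fine grid. Its bounds are polynomial in $\kappa$, not in $\log\kappa$, so they do not amount to a polynomial time algorithm in the bit model.

Theorem 4.1 holds on every box, but the criterion of Theorem 4.2(b) for a single function is restricted to $R^n$. The example following that theorem shows that a criterion on the orthant must involve more than strict feasibility of the grids. We leave this question open.
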